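# On the Price of Non-Degradation in Bandit Learning: When More Can Be Merrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free, unbiased samples can raise the regret of a bandit algorithm. We determine how much of their value a learner can keep if it must guarantee that they never do. Over all sub-Gaussian instances it can keep none: an algorithm that is never hurt by extra samples is never helped by them. For Bernoulli or Gaussian rewards, the minimax regret under the guarantee depends only on the least-sampled action, and with $K$ actions it can be of order $\sqrt K$ times the unconstrained minimax regret. On a fixed instance, however, the guarantee is asymptotically free. We construct one anytime algorithm whose regret is exactly monotone in the extra information at every horizon. For every arrival schedule, it attains the constrained minimax rate up to logarithms and the unconstrained Lai–Robbins bound with the optimal constant.

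## 1 Introduction

In classification, a guarantee that more data never hurts is cheap. Bousquet et al. (2022) convert any learner into one whose expected error is non-increasing in the sample size, with little loss of accuracy.

Krishnamurthy (2026) brought this requirement to stochastic bandits that receive free samples on an exogenous schedule. That paper shows that UCB violates it, and proposes a wrapper, META, which consumes extra samples equally across actions. Equal consumption is severe: if one action receives no extra samples, META reads at most one extra sample of each other action. The paper asks whether its wrapper obtains the largest possible reduction in regret, and leaves open what that reduction is. We therefore ask:

> *How much can a learner gain from extra information if it must never lose from it?*

The answer turns on instances where all actions are tied. There, a learner that never loses must play each action equally often in expectation with and without the data. Depending on the reward class and the performance criterion, this constraint removes all, part or none of the data's value.

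### 1.1 Our Contributions

- **For sub-Gaussian rewards, no harm implies no benefit.** A non-degrading algorithm has exactly the same regret with and without extra information (Theorem 1).
- **For Bernoulli and Gaussian rewards, the worst-case price is $\sqrt K$.** Suppose the least-sampled action has $s_{\min}(t)$ extra samples by round $t$. Up to logarithms, the minimax regret of non-degrading algorithms is
$$\max_{t\le T}\frac{t}{\sqrt{1+t/K+s_{\min}(t)}}$$
(Theorems 2 and 6). An algorithm that attains the unconstrained rate must sometimes have its regret multiplied by $\Omega(K)$ by extra information (Corollary 3).
- **On a fixed instance, there is no first-order price.** Our meta-algorithm makes any bandit algorithm data-monotone at every horizon (Theorem 5). Applied to kl-UCB, it attains both the rate above and the optimal instance-dependent regret, for every schedule (Theorem 6).

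### 1.2 Related Work

**Offline and auxiliary data.** Shivaswamy and Joachims (2012) showed that historical samples can remove logarithmic regret. Cheung and Lyu (2024) and Sentenac et al. (2025) give minimax rates with offline data. Degenne et al. (2018) study free observations arriving at random times, and Gur and Momeni (2019) obtain optimal rates for arbitrary arrivals. In these works it is a *bound* on regret that improves with data. We require this of the regret itself. Answering a base algorithm's requests from a buffer is the idea of Artificial Replay (Banerjee et al., 2022), which META also uses.

**Monotone learning.** Bousquet et al. (2022) add a little uniform noise so that later improvements can be exact, and we borrow this device. We also use the fact that replicator updates raise the expected payoff in every environment. This is the *absolute expediency* of Lakshmivarahan and Thathachar (1973) and Börgers et al. (2004).

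**Unbiased tests.** The constraint at ties is an analogue of the fact that unbiased tests are similar on the boundary (Lehmann and Romano, 2005, Chapter 4). The last step in the proof of Theorem 1 uses the distant atom of Bahadur and Savage (1956).

## 2 Setting and Preliminaries

There are $K\ge2$ actions. An instance $\nu=(\nu_1,\dots,\nu_K)$ has means $\mu_i\in[0,1]$, best mean $\mu_\star$ and gaps $\Delta_i=\mu_\star-\mu_i$. We consider four classes of instances: *sub-Gaussian* (variance proxy 1), *bounded* (supported in $[0,1]$), *Bernoulli*, and *Gaussian* (variance 1). We write $d(x,y)$ for the Bernoulli KL divergence in the bounded and Bernoulli classes, and for $(x-y)^2/2$ in the Gaussian class.

**Extra information.** A design $D$ is fixed in advance and is unknown to the learner. It reveals $D_i(t)$ independent samples from $\nu_i$ at the start of round $t$. Put $s_i(t)=\sum_{t'\le t}D_i(t')$ and $s_{\min}(t)=\min_i s_i(t)$. The empty design is $\mathbf 0$. We write $E\succeq D$ if every $s_i(t)$ is at least as large under $E$ as under $D$. A *relabelling* of $D$ permutes its actions.

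**Algorithm and regret.** Algorithms may be randomized. If $N_i(T)$ counts the plays of $i$ in $T$ rounds, the regret is $R^D_\nu(T)=\sum_i\Delta_i\,\mathbb E^D_\nu N_i(T)$. Constants $c,C>0$ are universal unless stated otherwise.

The next definition is from Krishnamurthy (2026), apart from the factor $\rho$.

**Definition.** Fix a class and a horizon $T$. An algorithm is *$\rho$-non-degrading* if $R^D_\nu(T)\le\rho R^{\mathbf 0}_\nu(T)$ for all $D$ and all $\nu$ in the class. It is *non-degrading* if this holds with $\rho=1$. It is *data-monotone* if $R^E_\nu(T)\le R^D_\nu(T)$ for all such $\nu$ and all $E\succeq D$.

The original definition asks for these inequalities only beyond a threshold $T_0$. Our algorithm needs no threshold. Our impossibility results apply beyond any threshold common to all instances, even if the learner knows the horizon and the design. They do not address thresholds that depend on the instance.

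## 3 For sub-Gaussian rewards, no harm implies no benefit

We begin with the class in which non-degradation was first posed.

**Theorem 1.** *Fix an algorithm, a design $D$ and a horizon $T$. Suppose $R^D_\nu(T)\le R^{\mathbf 0}_\nu(T)$ for every sub-Gaussian instance. Then $\mathbb E^D_\nu N_i(T)=\mathbb E^{\mathbf 0}_\nu N_i(T)$ for every instance $\nu$ and action $i$. In particular, $R^D_\nu(T)=R^{\mathbf 0}_\nu(T)$.*

The proof is in Appendix A. A tie can be broken in either direction, so the data cannot change any expected play count at a tie. These counts are polynomial along mixtures of instances. The identity therefore extends to ties with arbitrarily distant atoms, and such ties approximate every instance.

Thus, on this class, a guarantee such as the one stated for META can coexist with an actual gain only if its threshold depends on the instance. To obtain useful guarantees at all horizons, we must restrict the rewards.

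## 4 Non-degradation costs a factor $\sqrt K$

**Theorem 2.** *Let $1\le\rho\le K/2$. Suppose an algorithm is $\rho$-non-degrading at horizon $t$ on the Bernoulli class or on the Gaussian class. For every design $D$, there are a relabelling $D'$ and an instance $\nu$ in that class with*
$$R^{D'}_\nu(t)\ \ge\ \frac{t}{100\sqrt{1+\rho t/K+s_{\min}(t)}}.$$

The proof is in Appendix B. At a tie without data, some action is played at most $t/K$ times in expectation. Data on the other actions cannot increase this number by much, since the increase would be harmful if the action were slightly worse. The learner thus cannot redirect its exploration to where data is missing.

Regret is non-decreasing in time. Hence an algorithm that is non-degrading at all horizons has worst-case regret at least $\Psi(D,T)/100$ on some relabelling of $D$, where
$$\Psi(D,T)=\max_{t\le T}\frac{t}{\sqrt{1+t/K+s_{\min}(t)}}.$$
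The loss is largest when one new action joins many well-known ones.

**Corollary 3.** *Let $T\ge K$, with Bernoulli or Gaussian rewards. Consider the $K$ designs that give one action nothing and every other action $\lceil T\ln K\rceil$ samples in round 1.*

1. *Some algorithm has worst-case regret $O(\sqrt T)$ on all of them.*
2. *Every algorithm that is non-degrading at horizon $T$ has worst-case regret $\Omega(\sqrt{KT})$ on one of them.*
3. *An algorithm with worst-case regret $O(\sqrt T)$ on all of them is $\rho$-non-degrading only if $\rho=\Omega(K)$.*

### 4.1 Explore-Then-Commit and Thompson Sampling can degrade

Krishnamurthy (2026) presents these two algorithms as benefiting from extra information. Both violate the constraint at ties. Here Thompson Sampling first plays the actions that have no samples, in random order. It then maximizes independent draws from $\mathcal N(\hat\mu_i,1/n_i)$, where $\hat\mu_i$ is the mean of all $n_i$ samples of $i$.

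**Proposition 4.** *Let the rewards be Gaussian.*

1. *For $K=3$, Explore-Then-Commit with $n$ exploratory plays per action degrades on one fixed instance and design at every $T>3n$.*
2. *For every $K$ and $T$, there are an instance and a design on which Thompson Sampling has $R^D_\nu(T)\ge cK\,R^{\mathbf 0}_\nu(T)>0$.*

The proof is in Appendix C. Part 1 contradicts the monotonicity of Explore-Then-Commit asserted in that paper. The argument there uses the claim that shrinking a covariance increases the Gaussian measure of a star-shaped set. This can fail when the shrinkage is not proportional.

## 5 Meta-Algorithm: Monotone and Optimal

Our meta-algorithm, LEDGER, runs a base algorithm ALG at a pace that does not depend on the design. When ALG requests action $i$ and an unused extra sample of $i$ is available, that sample answers the request and frees a play. Two difficulties arise.

First, the substitute play must be no worse than $i$ on every instance, including those where $i$ is optimal. We therefore charge each request a slightly noisy version of $i$, and improve on that distribution by replicator updates.

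Second, a sample that arrives sooner is spent sooner, when the substitute is poorer. A dominating design could then gain less. We therefore keep adjusting the plays so that all spent samples of an action are credited at the same running average.

**Replicator updates.** Let $h(x)=x$ for bounded rewards and $h(x)=\mathbf 1\{x>1/2\}$ for Gaussian rewards. LEDGER keeps a *reserve* of samples that ALG never sees. Let $Z_{k,j}$ be $h$ applied to the $k$-th reserve sample of action $j$. For a probability vector $p=p^{(0)}$, define $\mathrm{Rep}(p,m)=p^{(m)}$ by
$$p^{(k)}_j=p^{(k-1)}_j\Big(1+\eta_k\big(Z_{k,j}-\langle p^{(k-1)},Z_k\rangle\big)\Big),\qquad \eta_k=\frac1{2\sqrt k}.$$

**Filling the reserve.** Let $g(s)=\lfloor s/\ln(e^2+s)\rfloor$. The $k$-th extra sample of an action goes to the reserve if $g(k)>g(k-1)$. Otherwise it is stored unread as a *spare*. By round $t$, action $i$ has received $\sigma_i(t)=s_i(t)-g(s_i(t))\ge s_i(t)/2$ spares.

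LEDGER works in *steps* of four rounds, and each step requests one sample. For $k\ge1$, the $k$-th *sweep* consists of steps $2^{k^2}K+i$ for $i=1,\dots,K$. Such a step requests action $i$ for the reserve. Let $\kappa(\tau)$ count the sweeps completed before step $\tau$. At that step, every action has at least
$$m_\tau=\kappa(\tau)+g(s_{\min}(\tau))$$
reserve samples.

**Notation.** Let $e_i$ be the point mass at $i$, let $u$ be the uniform vector, and put $\delta_n=1/(3Kn^2)$. For any sequence $(a_n)$, write
$$\bar a_n=\frac{2}{n(n+1)}\sum_{k\le n}k\,a_k,\qquad \bar a_0=a_1 .$$
Each action has its own sequences $F_n,p_n,q_n,V_n,y_n$, with $F_0=0$. We suppress the action in the notation.

**Algorithm 1 (LEDGER).** In step $\tau=1,2,\dots$, which occupies rounds $4\tau-3,\dots,4\tau$:

1. File the extra samples revealed in round $\tau$ as reserve or spare. Later arrivals wait.
2. In a sweep step, request the prescribed action. Otherwise request the action that ALG recommends. Say this is the $n$-th request for action $i$.
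3. If $i$ has an unused spare, call the request *free* and set $F_n=F_{n-1}+1$. Otherwise call it *paid* and set $F_n=F_{n-1}$.
4. Set $p_n=(1-\delta_n)e_i+\delta_nu$, $\ q_n=\mathrm{Rep}(p_n,m_\tau)$, $\ V_n=\bar q_n-\bar p_n$, and
$$y_n=e_i+3(1-\bar\delta_{n-1})\,\bar q_{n-1}+\bar\delta_{n-1}(u+2e_i)+F_nV_n-F_{n-1}V_{n-1}.\tag{1}$$
5. If the request is free, draw all four plays from $y_n/4$ and answer with a spare. If it is paid, play $i$ in a uniformly chosen one of the four rounds and answer with that reward. In that case, draw the other three plays from $(y_n-e_i)/3$.
6. Give the answer to the reserve in a sweep step, and to ALG otherwise. Discard all other rewards.

Lemma 9 shows that line 5 uses valid distributions. The last two terms of (1) telescope. Their total gain is the number of spares spent times an average improvement, and both factors grow with the design. This yields the following theorem, proved in Appendix D.

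**Theorem 5 (Exact data-monotonicity).** *For any base algorithm, LEDGER is data-monotone at every horizon on the bounded class, and likewise on the Gaussian class.*

To state its regret, put $d_i=d(\mu_i,\mu_\star)$ and
$$\Lambda_\varepsilon(\nu,D,T)=\sum_{i:\Delta_i>0}\Delta_i\,\max_{t\le T}\Big(\big(\tfrac1{d_i}+\varepsilon\big)\ln t-s_i(t)\Big)_+ .$$

**Theorem 6 (Optimal use of extra information).** *Run LEDGER with kl-UCB on a bounded or Gaussian instance $\nu$. For all $D$, $T$ and $\varepsilon>0$,*
$$R^D_\nu(T)\le C\big(1+\Psi(D,T)\big)\ln^{5/2}(2KT),\tag{2}$$
$$R^D_\nu(T)\le\Lambda_\varepsilon(\nu,D,T)+C_{\nu,\varepsilon},\tag{3}$$
*where $C_{\nu,\varepsilon}$ depends on neither $D$ nor $T$.*

The matching lower bound for (3) is standard. It combines the argument of Lai and Robbins (1985) with the running maximum used by Degenne et al. (2018).

**Proposition 7.** *On the Bernoulli or Gaussian class, suppose an algorithm has $\sup_DR^D_\nu(T)=o(T^a)$ for every $\nu$ and $a>0$. If $\mu_\star<1$, then $R^D_\nu(T)\ge\Lambda_{-\varepsilon}(\nu,D,T)-C'$ for all $D$ and $T$. Here $C'$ depends only on the algorithm, $\nu$ and $\varepsilon>0$.*

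Both results are proved in Appendix E. They have three consequences.

First, (2) matches Theorem 2 up to logarithmic factors and an additive polylogarithmic term. To this accuracy, data-monotonicity costs no more than non-degradation. Every algorithm has worst-case regret $\Omega(\Psi/\sqrt K)$ (Appendix B), so the factor $\sqrt K$ is also the largest possible price.

Second, Proposition 7 does not assume non-degradation. On a fixed instance, LEDGER therefore matches the leading constant of the best unconstrained algorithm.

Third, (3) requires no balance. The regret is bounded if, for some $\varepsilon>0$, each suboptimal action eventually has $s_i(t)\ge(1/d_i+\varepsilon)\ln t$. This holds even when the optimal action receives nothing.

## 6 Conclusion

A guarantee against harm from extra information removes all of its value on the sub-Gaussian class. For Bernoulli and Gaussian rewards, it costs a factor $\sqrt K$ in the worst case and nothing to first order on a fixed instance. One algorithm attains both limits.

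We have not optimized the logarithms in (2), and we have not shown that Theorem 2 is tight for intermediate $\rho$. LEDGER also discards most of its rewards, so a practical version remains to be found.

## A Proof of Theorem 1

For arbitrary distributions $\nu_1,\dots,\nu_K$ on $\mathbb R$, put $G_i(\nu)=\mathbb E^D_\nu N_i(T)-\mathbb E^{\mathbf 0}_\nu N_i(T)$. Then $\sum_iG_i=0$. The hypothesis says that $\sum_i\mu_iG_i(\nu)\ge0$ on the sub-Gaussian class.

A run sees at most $M=T+\max_is_i(T)$ samples per action. Thus $G_i(\nu)$ is the integral of a fixed bounded function against $\bigotimes_j\nu_j^{\otimes M}$. It is therefore continuous in total variation, and polynomial in $w$ along action-wise mixtures $(1-w)\nu+w\nu'$.

**Step 1: a neighbourhood inside the class.** Fix $B\ge1$. Let $X\in[-B,B]$ have law within total variation $\eta$ of $\mathrm{Ber}(1/2)$. Let $\psi(\lambda)=\ln\mathbb Ee^{\lambda(X-\mathbb EX)}$.

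For $|\lambda|\ge4B$ we have $\psi(\lambda)\le2B|\lambda|\le\lambda^2/2$. For $|\lambda|\le4B$, the tilted variance $\psi''(\lambda)$ is at most the tilted mean of $(X-1/2)^2$. Hence
$$\psi''(\lambda)\le\tfrac14+(B+1)^2e^{8B^2}\eta .$$
For small enough $\eta=\eta(B)$, it follows that $X$ has variance proxy 1 and mean in $(0,1)$.

**Step 2: $G$ vanishes at all ties with bounded support.** Let $\nu$ be supported in $[-B,B]$ with equal means. Put $\nu^w_j=(1-w)\mathrm{Ber}(1/2)+w\nu_j$. For $w\le\eta/2$, this instance has equal means in $(0,1)$.

Mix $\nu^w_i$ with a small atom at 1 or at 0. By Step 1, the perturbed instance stays in the class. Its $i$-th mean moves by an amount $x$ of the corresponding sign, and the hypothesis gives $xG_i\ge0$ there. Letting the atom's mass tend to zero in both cases gives $G_i(\nu^w)=0$.

The polynomial $w\mapsto G_i(\nu^w)$ vanishes on an interval, so it vanishes at $w=1$. Thus $G_i(\nu)=0$, whether or not $\nu$ belongs to the class.

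**Step 3: such ties are dense.** Take any $\nu$ and $\varepsilon\in(0,1)$. Clip each $\nu_j$ to a bounded interval, changing it by at most $\varepsilon$ in total variation. Then mix it with an atom of mass $\varepsilon$, placed so that the mean becomes zero. By Step 2, $G$ vanishes at the resulting instance. Letting $\varepsilon\to0$ gives $G(\nu)=0$. ∎

## B Proofs of Theorem 2 and Corollary 3

Let $\nu^0$ have all means $1/2$. Choose $j$ with $\mathbb E^{\mathbf 0}_{\nu^0}N_j(t)\le t/K$, and relabel $D$ so that $s_j(t)=s_{\min}(t)$.

Let $\nu^x$ shift the mean of action $j$ by $x$. Let $P^D_x$ be the law of the first $t$ rounds under $(\nu^x,D)$, and put $a^D(x)=\mathbb E^D_{\nu^x}N_j(t)/t$. For $x>0$, the regret is $tx\,a^D(-x)$ on $\nu^{-x}$ and $tx(1-a^D(x))$ on $\nu^x$.

In both classes, $d(\frac12+x,\frac12+y)\le5(x-y)^2$ for $|x|,|y|\le1/20$. The chain rule gives, for any design,
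$$\mathrm{KL}(P^D_x,P^D_y)\le5(x-y)^2\big(t\,a^D(x)+s_j(t)\big).\tag{4}$$

Set $M=1+\rho t/K+s_{\min}(t)$, $\ x=1/(20\sqrt{t+M})$ and $y=1/(20\sqrt M)$. For any $[0,1]$-valued $f$, the triangle inequality in $L^2$ gives
$$\sqrt{\mathbb E_Qf}-\sqrt{\mathbb E_Pf}\le\big\|\sqrt{dP}-\sqrt{dQ}\big\|_2\le\sqrt{\mathrm{KL}(P,Q)} .$$
Apply this to $f=N_j(t)/t$ under the empty design, and use (4). We obtain
$$a^{\mathbf 0}(-x)\le(1+80^{-1/2})^2a^{\mathbf 0}(0)\le1.24/K.$$
The hypothesis on $\nu^{-x}$ now gives $a^D(-x)\le1.24\rho/K\le0.62$.

Since $x\le y$, (4) gives $\mathrm{KL}(P^D_{-x},P^D_y)\le20y^2\cdot1.24M=0.062$. By Pinsker's inequality, $a^D(y)\le0.62+\sqrt{0.031}<0.8$. The regret on $\nu^y$ is therefore at least $0.2\,ty=t/(100\sqrt M)$. ∎

**Proof of Corollary 3.** Parts 2 and 3 follow from Theorem 2 with $s_{\min}=0$, since $1+\rho T/K\le2\rho T/K$.

For part 1, keep the unsampled action and the empirically best sampled action. By the sub-Gaussian maximal inequality, the latter is within $C/\sqrt T$ of the best sampled action in expectation. Run MOSS (Audibert and Bubeck, 2009) on these two actions. On $k$ sub-Gaussian actions its regret is $O(\sqrt{kT}+\sum_i\Delta_i)$ (Lattimore and Szepesvári, 2020, Theorem 9.1). The total is $O(\sqrt T)$. ∎

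**The price is at most $\sqrt K$.** Take any algorithm and a least-sampled action $j$ at time $t$. Put $x=1/(20\sqrt{t+s_{\min}(t)})$. By (4) and Pinsker's inequality, $a^D(x)-a^D(-x)\le1/2$. The regrets on $\nu^{x}$ and $\nu^{-x}$ thus sum to at least $tx/2$. Maximizing over $t\le T$ gives worst-case regret $\Omega(\Psi/\sqrt K)$.

## C Proof of Proposition 4

Start with all means equal to $1/2$.

**Part 1.** Give action 1 one extra sample in round 1. At commitment, $\hat\mu_1-\hat\mu_2$ and $\hat\mu_1-\hat\mu_3$ are centred Gaussians with correlation $n/(2n+1)$. Action 1 is chosen with probability
$$\frac14+\frac1{2\pi}\arcsin\frac{n}{2n+1}<\frac13,$$
compared with $1/3$ without the sample. By continuity, the sample still lowers this probability when $\mu_1$ is raised slightly. On that instance it increases the regret for every $T>3n$.

**Part 2.** Without data, $\mathbb EN_1(T)=T/K$ by symmetry. Now give $s$ initial samples to every action except 1. As $s\to\infty$ with $T$ fixed, the draws of those actions converge to $1/2$.

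In the limit, action 1 is played first. After $n$ plays, it is chosen in each round with probability $\Phi(S_n/\sqrt n)$, where $S_n$ is a standard Gaussian random walk. We show that $\mathbb EN_1(T)\ge cT$ for this process.

Fix an integer $J\ge0$, and put $z_k=\sqrt{8\ln(2(J-k))}$ for $0\le k<J$. The maximal inequality gives
$$\mathbb P\Big(\min_{n\le2^{k+1}}S_n<-z_k2^{k/2}\Big)\le e^{-z_k^2/4}=\frac1{4(J-k)^2}.$$
With probability at least $1/2$, none of these events occurs. Given such a walk, the expected time to make $2^J$ plays is at most
$$1+\sum_{k<J}\frac{2^k}{\Phi(-z_k)}\le1+C\sum_{k<J}2^k\big(2(J-k)\big)^8\le C_12^J,$$
where we used $1/\Phi(-z)\le Ce^{z^2}$. By Markov's inequality, $\mathbb P(N_1(T)\ge2^J)\ge1/4$ whenever $T\ge2C_12^J$. Together with $N_1(T)\ge1$, this proves the claim.

After decreasing $c$, the claim also holds for a large finite $s$. Finally, lower $\mu_1$ slightly. The ratio of the two regrets is then the ratio of the two values of $\mathbb EN_1(T)$, and continuity finishes the proof. ∎

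## D Proof of Theorem 5

Write $r(p,m)=\mathbb E\langle\mathrm{Rep}(p,m),\Delta\rangle$, where $\Delta$ is the vector of gaps.

**Lemma 8 (Replicator).** *The function $r(p,m)$ is non-increasing in $m$, and $r(p,0)=\langle p,\Delta\rangle$. If $\min_jp_j\ge a>0$, then for $m\ge1$ and $\gamma>0$,*
$$\mathbb E\sum_{j:\Delta_j\ge\gamma}p^{(m)}_j\le a^{-1}\sqrt{em}\;e^{-\gamma\sqrt m/6}.$$

*Proof.* Each update preserves total mass and positivity. Let $\theta_j=\mathbb EZ_{k,j}$. Whenever $\mu_j\ge\mu_l$, we have $\theta_j-\theta_l\ge(\mu_j-\mu_l)/3$. For Gaussian rewards this holds because $\Phi'>1/3$ on $[-1/2,1/2]$.

One update from a vector $p$ changes $\langle p,\mu\rangle$ in expectation by
$$\frac{\eta_k}2\sum_{j,l}p_jp_l(\mu_j-\mu_l)(\theta_j-\theta_l)\ge0 .$$
This proves the first claim.

Let $\star$ be an optimal action. The update multiplies $p_j/p_\star$ by
$$1+\frac{\eta_k(Z_{k,j}-Z_{k,\star})}{1+\eta_k(Z_{k,\star}-\langle p,Z_k\rangle)}\le1+\eta_k(Z_{k,j}-Z_{k,\star})+2\eta_k^2 .$$
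The conditional mean of this factor is at most $\exp(-\eta_k\Delta_j/3+2\eta_k^2)$. Also $\sum_{k\le m}\eta_k\ge\sqrt m/2$ and $2\sum_{k\le m}\eta_k^2\le\frac12\ln(em)$. Hence
$$\mathbb Ep^{(m)}_j\le\mathbb E\big[p_j^{(m)}/p_\star^{(m)}\big]\le(p^{(0)}_j/a)\sqrt{em}\,e^{-\Delta_j\sqrt m/6}.$$
Sum over the actions with $\Delta_j\ge\gamma$. ∎

**Lemma 9 (Feasibility).** *Let $x_n=F_n-F_{n-1}$. The entries of $y_n$ sum to 4, and $y_n\ge(1-x_n)e_i$ coordinatewise.*

*Proof.* Each $V_n$ has total mass zero, which gives the sum. Since $\bar a_n-\bar a_{n-1}=\frac2{n+1}(a_n-\bar a_{n-1})$,
$$F_nV_n-F_{n-1}V_{n-1}=x_nV_n+\lambda\big(q_n-\bar q_{n-1}+(\bar\delta_{n-1}-\delta_n)(u-e_i)\big),$$
where $\lambda=2F_{n-1}/(n+1)\in[0,2]$.

We have $\delta_n\le\bar\delta_n\le\bar\delta_{n-1}\le1/3$. So the first term is at least $-x_ne_i-\bar\delta_{n-1}u$, and the second is at least $-2\bar q_{n-1}-2\bar\delta_{n-1}e_i$. Substituting in (1) gives $y_n\ge(1-x_n)e_i+(1-3\bar\delta_{n-1})\bar q_{n-1}$. ∎

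**Coupling.** Every sample that LEDGER uses goes either to ALG or to the reserve, and its destination is fixed before its value is read. We may therefore generate these samples from two independent i.i.d. tapes per action, shared by all designs.

Let $\mathcal G$ be generated by the tapes and random seed of ALG. The request sequence is $\mathcal G$-measurable and is the same under every design. Let $n_i(\tau)$ count the requests for $i$ in the first $\tau$ steps.

Fix $i$, and let $\tau_n$ be the step of its $n$-th request. Then
$$F_n=\min\{F_{n-1}+1,\ \sigma_i(\tau_n)\}.\tag{5}$$
Both $g(s)$ and $s-g(s)$ are non-decreasing on the non-negative integers. By induction, $F_n$ is $\mathcal G$-measurable and non-decreasing in the design.

The reserve is independent of $\mathcal G$, so
$$r_n:=\mathbb E[\langle q_n,\Delta\rangle\mid\mathcal G]=r(p_n,m_{\tau_n}).$$
By Lemma 8, $r_n$ is non-increasing in the design and is at most $\langle p_n,\Delta\rangle$.

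**Regret identity.** Conditionally on the start of a step, each of its four plays has law $y_n/4$. Summing (1) gives $R^D_\nu(4\tau)=\mathbb E\sum_iW_i$, where, with $n=n_i(\tau)$,
$$W_i=\sum_{k=1}^n\Big[\Delta_i+\bar\delta_{k-1}\langle u+2e_i,\Delta\rangle+3(1-\bar\delta_{k-1})\bar r_{k-1}\Big]-F_n\big(\langle\bar p_n,\Delta\rangle-\bar r_n\big).\tag{6}$$
Under a dominating design, the sum cannot increase. The subtracted product has two non-negative factors, and neither can decrease. This proves monotonicity at multiples of 4.

For the remaining horizons, use
$$R^D_\nu(4\tau+j)=(1-\tfrac j4)R^D_\nu(4\tau)+\tfrac j4R^D_\nu(4\tau+4),\qquad j=1,2,3.\qquad∎$$

## E Proofs of Theorem 6 and Proposition 7

For a non-negative sequence, exchanging the order of summation gives $\sum_{k\le n}\bar a_{k-1}\le3\sum_{k\le n}a_k$. Also $n\bar a_n\le2\sum_{k\le n}a_k$. In (6) we have $\langle\bar p_n,\Delta\rangle\ge\Delta_i-\bar\delta_n$ and $F_n\le n$. Therefore
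$$W_i\le(n-F_n)\Delta_i+11\sum_{k\le n}(r_k+\delta_k).$$
Define the *cost* of the $n$-th request for $i$ as $\Delta_i\mathbf 1\{\text{paid}\}+11r_n$, which is at most 12. Since $11K\sum_k\delta_k<7$,
$$R^D_\nu(T)\le R^D_\nu(4T)\le7+\mathbb E[\text{total cost of steps }1,\dots,T].\tag{7}$$

We use two facts about the sweeps. At most $\sqrt{\log_2\tau}$ of them begin by step $\tau$. For $\tau\ge2K$, we have $\kappa(\tau)\ge\sqrt{\log_2(\tau/(2K))}-1$.

### E.1 The base algorithm

We use kl-UCB (Garivier and Cappé, 2011) in the form of Lattimore and Szepesvári (2020, Chapter 10), whose analysis we follow. Let $\hat\mu_{i,n}$ be the mean of the first $n$ samples of $i$ given to ALG, and put $f(v)=1+v\ln^2v$.

ALG first requests every action once. Its $v$-th request, for $v>K$, maximizes
$$U_i(v)=\sup\{x:\ n\,d(\hat\mu_{i,n},x)\le\ln f(v)\},$$
where $n$ is its current number of samples of $i$. Put $\xi_v=(\mu_\star-U_\star(v))_+$.

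**Lemma 10.**

1. *For $v>K$ and $\gamma>0$, $\mathbb P(\xi_v>\gamma)\le2/(\gamma^2f(v))$. Hence $\mathbb E\xi_v\le3/\sqrt v$.*
2. *For each suboptimal $i$ and $\varepsilon>0$, there is an integrable $Y\ge0$, not depending on the design, with $n_i(\tau)\le Y+(1/d_i+\varepsilon)\ln\tau$ for all $\tau$.*
3. *There is a random $L\ge0$ with $\mathbb EL\le C\sqrt{\ln(2KT)}$ and the following property. If $K<v\le T$ and the $v$-th request of ALG is for an action $i$ of which it holds $n$ samples, then $\Delta_i\le\xi_v+L/\sqrt n$.*

*Proof.* We use $d(x,y)\ge(x-y)^2/2$, and $d(z,y)\ge d(z,x)+d(x,y)$ for $z\le x\le y$.

(1) If $\xi_v>\gamma$, then some $n$ has $\hat\mu_{\star,n}<\mu_\star-\gamma$ and $d(\hat\mu_{\star,n},\mu_\star)>\ln f(v)/n+\gamma^2/2$. By Chernoff's bound, this has probability at most $\sum_ne^{-n\gamma^2/2}/f(v)\le2/(\gamma^2f(v))$. Integrating the tail and using $f(v)\ge v$ bounds the mean.

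(2) Choose $\gamma\in(0,\Delta_i/2)$ such that $d'=d(\mu_i+\gamma,\mu_\star-\gamma)$ satisfies $1/d'<1/d_i+\varepsilon$. Suppose ALG requests $i$ at time $v>K$ while holding $n$ samples of it. Then
$$\xi_v>\gamma,\qquad\text{or}\qquad\hat\mu_{i,n}>\mu_i+\gamma,\qquad\text{or}\qquad n\le\ln f(v)/d'.$$
The first event holds for an integrable number of $v$, since $\sum_v1/f(v)<\infty$. The second holds for an integrable number of $n$, by Chernoff's bound. The third accounts for at most $(1+o(1))\ln\tau/d'$ requests by step $\tau$. Initialization and sweeps add $o(\ln\tau)$.

(3) We have $\mu_\star-\xi_v\le U_i(v)\le\hat\mu_{i,n}+\sqrt{2\ln f(T)/n}$. Take
$$L=\sqrt{2\ln f(T)}+\max_{j\le K,\,k\le T}\sqrt k\,(\hat\mu_{j,k}-\mu_j)_+,$$
and apply the sub-Gaussian maximal inequality. ∎

### E.2 The instance-dependent bound (3)

In this subsection, constants may depend on $\nu$ and $\varepsilon$. For an optimal action, $r_n\le\delta_n$, so its total cost is bounded. Fix a suboptimal $i$ and put $A=1/d_i+\varepsilon$.

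**Paid requests.** By (5), $n-F_n=\max_{k\le n}(k-\sigma_i(\tau_k))_+$. By Lemma 10(2), the number of paid requests in $T$ steps is at most
$$Y+\max_{t\le T}\big(A\ln t-\sigma_i(t)\big)_+ .$$
If the bracket is positive, then $s_i(t)\le2A\ln t$. Since $g(s)=o(s)$, this gives $g(s_i(t))\le\varepsilon\ln t+C$. The expected number of paid requests is therefore at most $\max_{t\le T}((A+\varepsilon)\ln t-s_i(t))_++C$.

**Substitute plays.** If $n>2Y$, then $\ln\tau_n\ge n/(2A)$. If $n$ also exceeds a constant $n_0$, the sweeps ensure $m_{\tau_n}\ge m:=\lceil c\sqrt n\rceil$. Let $\gamma$ be the smallest positive gap. Lemma 8 with $a=\delta_n/K$ gives
$$r_n\le3K^2n^2\sqrt{em}\;e^{-\gamma\sqrt m/6},$$
which is summable in $n$. Hence $\mathbb E\sum_nr_n\le2\mathbb EY+C$.

Substituting both bounds in (7) proves (3) with $2\varepsilon$ in place of $\varepsilon$. ∎

### E.3 The worst-case bound (2)

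Put $\ell=\ln(2KT)$. Fix a power of two $t\le T$, and put $s=\min\{s_{\min}(t),T^2\}$. Let $Q$ be the expected cost of the steps in $I=[t,2t)\cap[1,T]$. We prove
$$Q\le C\sqrt{\ell Kt}\qquad\text{and}\qquad Q\le C\ell^{3/2}\,t/\sqrt{1+s}.\tag{8}$$
Together these give $Q\le C\ell^{3/2}(1+\Psi)$. Summing over the $O(\ell)$ intervals in (7) then proves (2).

**First inequality.** For $t<K$, use $Q\le12t$. Otherwise, note that a request costs at most $12\Delta_i+11\delta_n$, and the $\delta_n$ terms contribute less than 7 in total. There are at most $CK\sqrt\ell\le C\sqrt{\ell Kt}$ initial and sweep steps. By Lemma 10(1), Lemma 10(3) and Cauchy–Schwarz, the gaps of the other requests have expected sum at most $C\sqrt t+C\sqrt{Kt}\;\mathbb EL$.

**Second inequality.** We may assume $s\ge C_0\ell$ for a large constant $C_0$, since otherwise $Q\le12t$ suffices.

Throughout $I$ we have $m_\tau\ge m:=g(s)\ge cs/\ell$, with $1\le m\le T^2$. Apply Lemma 8 with $a=1/(3K^2T^2)$ and $\gamma=C\ell/\sqrt m$. For large $C$, every request in $I$ has
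$$r_n\le\gamma+1/T\le C\ell^{3/2}/\sqrt s .$$

It remains to bound the gaps of the paid requests. If the $n$-th request for $i$ lies in $I$ and is paid, then $n>\sigma_i(\tau_n)\ge s/2$. Such requests therefore exist only if $s<4t$, and they involve at most $4t/s$ actions. In particular, at most $C\sqrt\ell\,t/s$ of them are sweep steps.

At any other paid request, ALG holds at least $s/2-1-\sqrt{\log_2T}\ge s/4$ samples of $i$. By Lemma 10, these gaps have expected sum at most
$$C\sqrt t+2t\,\mathbb EL/\sqrt s\le C\sqrt\ell\,t/\sqrt s,$$
where we used $s<4t$. This proves (8). ∎

### E.4 Proof of Proposition 7

Fix a suboptimal $i$, and let $\nu'$ raise its mean to $\mu'\in(\mu_\star,1)$. Put $a_t=\mathbb E^D_\nu N_i(t)/t$ and $b_t=\mathbb E^D_{\nu'}N_i(t)/t$. Write $\mathrm{kl}$ for the Bernoulli divergence. As in Garivier et al. (2019), the chain rule and data processing give
$$\big(\mathbb E^D_\nu N_i(t)+s_i(t)\big)\,d(\mu_i,\mu')\ge\mathrm{kl}(a_t,b_t)\ge(1-a_t)\ln\frac1{1-b_t}-\ln2 .$$

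By hypothesis, $a_t\to0$ and $1-b_t\le t^{-1+o(1)}$, uniformly in $D$. Taking $\mu'$ close to $\mu_\star$ gives, for all $t$ and $D$,
$$\mathbb E^D_\nu N_i(t)\ge(1/d_i-\varepsilon)\ln t-s_i(t)-C'.$$
Since $N_i$ is non-negative and non-decreasing, we may take the positive part and maximize over $t\le T$. Multiplying by $\Delta_i$ and summing over $i$ completes the proof. ∎
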